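\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Koopman-based feedback design: exact and near-optimal\\
quadratic certificates for single-input systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

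\begin{abstract}
We design stabilizing state feedback for nonlinear systems from a bilinear Koopman surrogate with a proportional error bound. The linear matrix inequalities (LMIs) of Str\"asser et al.\ for this problem are only sufficient and depend on an uncertainty region fixed in advance. For a single, symmetrically bounded input, we give a necessary and sufficient condition for a quadratic function of the lifted state to certify its ellipsoid under \emph{some} feedback, with the error treated by a constant multiplier. We then construct a list of semidefinite programs that recovers every such ellipsoid up to a factor $1+\eps$, with a comparable loss in decay rate and error bound. For fixed $\eps$, the length of the list is polynomial in a conditioning parameter and independent of the lifted dimension. Polynomial growth is unavoidable for convex conditions on the Lyapunov matrix. If the dictionary is invariant, noisy derivative samples suffice to compete with every well-conditioned quadratic control Lyapunov function of the exact lifted model. For $m$ inputs we prove a weaker result: under rank and conditioning assumptions, and up to an arbitrarily small loss in rate, our LMIs are complete for feedback scheduled on $m+1$ scalars. In an example, the certified area exceeds that of the earlier design by an unbounded factor.
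\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{stability} guarantee obtained from data is useful only if it covers the states at which the plant operates. For nonlinear systems, the covered region depends both on the accuracy of the learned model and on the conservatism of the design applied to it. More data improve the former but leave the latter unchanged.

The Koopman operator~\cite{koopman} and extended dynamic mode decomposition (EDMD)~\cite{edmd} represent a control-affine system by a bilinear surrogate in lifted coordinates. Str\"asser, Schaller, Worthmann, Berberich, and Allg\"ower~\cite{source} bounded the error of this surrogate proportionally to the lifted state and the input, assuming an invariant dictionary. Their main results, \cite[Thms.~6 and~7]{source}, give LMIs which guarantee exponential stability on a sublevel set of a quadratic function of the lifted state. The state in the bilinear term is treated as an uncertainty in a region $\mathbf\Delta_\Phi$, which is chosen beforehand by a heuristic. How this choice affects the region of attraction (RoA) is left open there.

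Later work provides sampled-data surrogates~\cite{safedmd}, kernel-based error bounds without an invariant dictionary~\cite{kernel}, sum-of-squares (SOS) designs with a prescribed denominator~\cite{sos,xie}, and operator inequalities in reproducing kernel spaces~\cite{tang}; see~\cite{overview} for a survey. For bilinear systems, LMIs based on Petersen's lemma are given in~\cite{khlebnikov,bisoffi,hemati}. These bilinear LMI and SOS conditions are sufficient ones. Exact results concern other questions. Invariant ellipsoids of saturated single-input \emph{linear} systems are characterized in~\cite{hulin}. Quadratic control Lyapunov functions (CLFs) of bilinear systems are studied in~\cite{tibken,huang,hanna}. In particular, Hanna et al.~\cite{hanna} relate their existence to stabilizability by one constant input, through a semidefinite relaxation that is exact for single-input systems. In our setting, with an additive input term and a bounded ellipsoid, one constant input does not suffice. Finally, a given CLF can be verified by SOS conditions, but the corresponding synthesis in~\cite{dai} alternates between convex subproblems. To our knowledge, no existing design approximates the best ellipsoid over all feedback laws within a guaranteed factor.

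In this work, we give such a design for single-input systems. Instead of freezing the state in the bilinear term, we freeze the input, separately for each value of one scalar function of the state. We prove that this is lossless for quadratic certificates with a constant error multiplier (Theorem~\ref{thm:exact}). We then show that the frozen inputs can be taken from a list that does not depend on the surrogate or its dimension (Theorem~\ref{thm:design}). For a conditioning parameter $\kappa$, the list has length $(\kappa/\eps)^{O(\eps^{-1/2}\log(2/\eps))}$. It recovers every certificate within that conditioning, up to a factor $1+\eps$ in radius and rate and $(1+\eps)^2$ in the error bound. The controller is an explicit Lipschitz function that respects the input bound.

For several inputs, we prove completeness only within a class of scheduled feedback laws, under rank and conditioning assumptions (Theorem~\ref{thm:multi}). If the input bound is large enough, this class certifies every ellipsoid obtained in~\cite{source}, for every $\mathbf\Delta_\Phi$ (Proposition~\ref{prop:compare}). Throughout, optimality refers to quadratic certificates that hold on a whole lifted ellipsoid. We do not claim to find the maximal RoA of the nonlinear system.

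Section~\ref{sec:prelim} introduces the surrogate and the certificates. Section~\ref{sec:single} treats one input and Section~\ref{sec:multi} several inputs. Section~\ref{sec:geometry} shows that a list of convex programs is needed, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\preceq$ the semidefinite order, and $\otimes$ the Kronecker product. We set $[a:b]=[a,b]\cap\mathbb Z$ and $\sgn0=1$. For $P\succ0$, let $\E(P)=\{z\mid z^\top P^{-1}z\le1\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Preliminaries}\label{sec:prelim}

We describe the problem in Section~\ref{sec:setting}, the surrogate in Section~\ref{sec:data}, and the certificates in Section~\ref{sec:cert}.

\subsection{Problem setting}\label{sec:setting}

Consider the unknown system
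\begin{equation}\label{eq:sys}
\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x\in\R^n,\quad u\in\U=[-\bar u,\bar u]^m,
\end{equation}
with $\bar u>0$, locally Lipschitz $f,g_i$, and $f(0)=0$. Data are collected in a compact convex set $\X$ with $0$ in its interior. We seek a feedback $\mu$ with values in $\U$ that renders the origin exponentially stable with a large certified RoA inside $\X$.

\subsection{Data-driven bilinear surrogate}\label{sec:data}

As in~\cite{source}, we use a twice continuously differentiable lifting $z=\hat\Phi(x)\in\R^N$ with $\hat\Phi(0)=0$ whose first $n$ components equal $x$. With $L_\Phi=\max_{\X}\|D\hat\Phi\|$ we have $\|x\|\le\|z\|\le L_\Phi\|x\|$ on $\X$. A surrogate with error bound $c_r\ge0$ consists of matrices $A,B_0,\dots,B_m$ such that, along~\eqref{eq:sys} and on $\X\times\U$,
\begin{equation}\label{eq:sur}
\dot z=Az+B(z)u+r(x,u),\qquad \|r(x,u)\|\le c_r(\|z\|+\|u\|),
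\end{equation}
where $B(z)=B_0+[B_1z\ \cdots\ B_mz]$. Our design uses only~\eqref{eq:sur}. To obtain~\eqref{eq:sur} from data, we adopt the assumption of~\cite{source}.

\begin{assumption}\label{ass:inv}
The components of $\Phi=(1,\hat\Phi)$ are linearly independent on $\X$, and their span is invariant under the Koopman generator of~\eqref{eq:sys} for every constant input.
\end{assumption}

Under this assumption there are matrices for which $r=0$. We call them the \emph{exact lifted model}. For each input $0,\bar ue_1,\dots,\bar ue_m$, draw $d$ states independently and uniformly from $\X$ and measure their derivatives. Given the states, the measurement errors $n_j$ are independent and satisfy $\mathbb E\exp(a^\top n_j)\le\exp(\sigma^2\|a\|^2/2)$ for all $a$. Generator EDMD regresses the measured values of $\dot z$ on $z$ for the input $0$, which gives $A$. For the input $\bar ue_i$ it regresses them on $(1,z)$, which gives $[\bar uB_0e_i,\ A+\bar uB_i]$.

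Let $\Gamma=\mathbb E[\Phi\Phi^\top]$ and $\varpi=\max_\X\Phi^\top\Gamma^{-1}\Phi$. The following least-squares estimate is standard; see~\cite{chatzi} for related bounds.

\begin{proposition}\label{prop:data}
Let Assumption~\ref{ass:inv} hold, let $\delta\in(0,1)$ and $c_r>0$, and put $e=c_r/(2m+1+\sqrt m/\bar u)$. Suppose
\begin{equation}\label{eq:d0}
d\ge\max\left\{8\varpi\log\frac{2(m+1)(N+1)}{\delta},\
\frac{16\sigma^2L_\Phi^2}{\lambda_{\min}(\Gamma)e^2}\Big((2N+1)\log9+\log\frac{2(m+1)}\delta\Big)\right\}.
\end{equation}
Then, with probability at least $1-\delta$, the estimated and exact lifted vector fields differ by at most $c_r(\|z\|+\|u\|)$ for all $z\in\R^N$ and $u\in\U$. In particular,~\eqref{eq:sur} holds. If $\sigma=0$, the two vector fields coincide with this probability.
\end{proposition}
\begin{proof}
Fix one of the $m+1$ experiments. By the matrix Chernoff inequality~\cite{tropp}, $\sum_j\Phi(x_j)\Phi(x_j)^\top\succeq d\Gamma/2$ except with probability $(N+1)e^{-d/(8\varpi)}$, where $e$ in this expression is Euler's number. Condition on such states and let $\Delta$ be the error of the regression matrix. For unit vectors $a,a'$, the variable $a^\top\Delta a'$ is sub-Gaussian with variance proxy $2\sigma^2L_\Phi^2/(d\lambda_{\min}(\Gamma))$. The norm $\|\Delta\|$ is at most twice the maximum of $a^\top\Delta a'$ over two $1/4$-nets, which contain at most $9^{2N+1}$ pairs~\cite[Sec.~4.4]{vershynin}. By~\eqref{eq:d0} and a union bound, all errors $\Delta_0,\dots,\Delta_m$ have norm at most $c_r/(2m+1+\sqrt m/\bar u)$ with probability $1-\delta$. They vanish if $\sigma=0$. The vector fields differ by
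\[
\Big(1-\sum_i\frac{u_i}{\bar u}\Big)\Delta_0z+\sum_i\frac{u_i}{\bar u}\,\Delta_i\begin{bmatrix}1\\z\end{bmatrix},
\]
whose norm is at most $\max_i\|\Delta_i\|\,((2m+1)\|z\|+\sqrt m\|u\|/\bar u)$.
\end{proof}

\subsection{Quadratic certificates}\label{sec:cert}

For $P\succ0$, write $V(z)=z^\top P^{-1}z$ and $w=P^{-1}z$. For $c\ge0$ and $\rho>0$, put $\tau=2c^2/\rho$. If $c=0$, we also admit $\rho=\tau=0$. In both cases, Young's inequality gives
\begin{equation}\label{eq:young}
2w^\top r\le\tau\|w\|^2+\rho(\|z\|^2+\|u\|^2)\quad\text{whenever }\|r\|\le c(\|z\|+\|u\|).
\end{equation}
This is the constant multiplier used in~\cite{source}.

\begin{definition}\label{def:cert}
The pair $(P,\rho)$ is a \emph{certificate} with rate $\alpha>0$ and margin $c$ if for every $z\in\E(P)$ there is $u\in\U$ such that
\begin{equation}\label{eq:cert}
2w^\top(Az+B(z)u)+\tau\|w\|^2+\rho(\|z\|^2+\|u\|^2)\le-2\alpha V(z).
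\end{equation}
\end{definition}

The input may depend on $z$ in any way. For $c=\rho=0$, the definition says exactly that $V$ is a CLF with rate $\alpha$ on $\E(P)$. Setting
\[
H=AP+PA^\top+2\alpha P+\tau I+\rho P^2,\qquad S_i=B_iP+PB_i^\top,
\]
we can write~\eqref{eq:cert} as
\begin{equation}\label{eq:certw}
w^\top\Big(H+\sum_iu_iS_i\Big)w+2u^\top B_0^\top w+\rho\|u\|^2\le0,
\end{equation}
to be met for each $w$ with $w^\top Pw\le1$.

Let $\mathcal P$ be the set of all $P\succ0$ below a chosen multiple of $I$ that satisfy $[I_n\ 0]\,\E(P)\subseteq\X$. This set is convex and is preserved by scaling $P$ down. If $\X$ is a polytope or a centered ellipsoid, it is described by LMIs. A certificate yields a saturated version of the quadratic feedback of Gutman~\cite{gutman}.

\begin{lemma}\label{lem:stab}
Let~\eqref{eq:sur} hold, and let $(P,\rho)$ be a certificate with rate $\alpha$ and margin $c_r$, where $P\in\mathcal P$ and $\rho>0$. Define
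\begin{equation}\label{eq:mu}
\mu(x)=\sat\big(-\rho^{-1}B(\hat\Phi(x))^\top P^{-1}\hat\Phi(x)\big),
\end{equation}
where $\sat$ is the projection onto $\U$. Then $\mathcal X_{\rm RoA}=\{x\mid\hat\Phi(x)\in\E(P)\}\subseteq\X$ is positively invariant for~\eqref{eq:sys} with $u=\mu(x)$. All solutions starting in this set satisfy
\[
\|x(t)\|\le L_\Phi\sqrt{\|P\|\,\|P^{-1}\|}\,\exp(-\alpha t)\,\|x(0)\|.
\]
\end{lemma}
\begin{proof}
The feedback is locally Lipschitz and minimizes the left side of~\eqref{eq:cert} over $\U$. By~\eqref{eq:sur} and~\eqref{eq:young}, $\dot V\le-2\alpha V$ on the compact set $\mathcal X_{\rm RoA}$. In particular, $\dot V<0$ where $V=1$, which proves invariance. The estimate follows from $\|x\|^2/\|P\|\le V\le\|P^{-1}\|L_\Phi^2\|x\|^2$.
\end{proof}

\section{Near-optimal design for single-input systems}\label{sec:single}

Let $m=1$, and write $b=B_0$ and $S=S_1$. We characterize the certificates in Section~\ref{sec:exact} and optimize over them in Section~\ref{sec:lmi}.

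\subsection{Reformulation in terms of constant inputs}\label{sec:exact}

In~\eqref{eq:certw}, the input may depend on all $N$ coordinates of $w$. The next theorem reduces this dependence to one scalar and one sign. For $y>0$, define
\[
R(y)=y^{-1}bb^\top+yP.
\]

\begin{theorem}\label{thm:exact}
Let $m=1$, and suppose that $\rho>0$ or $b\ne0$. Then $(P,\rho)$ is a certificate if and only if, for every $y>0$ and $s\in\{-1,1\}$, there is $v\in[0,\bar u]$ with
\begin{equation}\label{eq:exact}
H+svS+\rho v^2P\preceq vR(y).
\end{equation}
In this case, the input in~\eqref{eq:cert} can be chosen with $|u|\le\bar u\sqrt{V(z)}$. If $\rho>0$, then also $\rho H\preceq bb^\top$.
\end{theorem}
\begin{proof}
For $\theta$ with $\theta^\top P\theta=1$, put $a=\theta^\top H\theta$, $\zeta=\theta^\top S\theta$, and $\beta=b^\top\theta$. We show in two parts that both statements are equivalent to
\begin{equation}\label{eq:star}
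\min_{0\le v\le\bar u}\big\{a+v(|\zeta|-2|\beta|)+\rho v^2\big\}\le0\qquad\text{for all such }\theta.
\end{equation}
Note that the minimum depends continuously on $(a,\zeta,\beta)$.

\textit{Part I: $(P,\rho)$ is a certificate if and only if~\eqref{eq:star} holds:}
At $w=t\theta$ with $|t|\le1$, inequality~\eqref{eq:certw} reads
\begin{equation}\label{eq:ray}
t^2a+tu(t\zeta+2\beta)+\rho u^2\le0.
\end{equation}
If $v$ is a minimizer in~\eqref{eq:star}, then $u=-tv\sgn\beta$ satisfies~\eqref{eq:ray}, and $|u|\le\bar u|t|=\bar u\sqrt V$.

Conversely, suppose~\eqref{eq:ray} is solvable for every $t\in[-1,1]$. If $a\le0$, take $v=0$. If $a>0$ and $\beta\ne0$, then $t\zeta+2\beta$ cannot vanish for any $t\in[-1,1]$, so $2|\beta|>|\zeta|$. Choose $t\in\{-1,1\}$ with $|t\zeta+2\beta|=2|\beta|-|\zeta|$. The corresponding $u$ gives~\eqref{eq:star} with $v=|u|$.

It remains to treat $\beta=0$. If $\rho>0$, minimizing~\eqref{eq:ray} over $u\in\R$ gives $4\rho a\le t^2\zeta^2$ for $0<|t|\le1$, hence $a\le0$. If $\rho=0$, then $b\neq0$. The vectors $\theta$ with $\beta\ne0$ are then dense, and~\eqref{eq:star} follows by continuity.

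\textit{Part II: \eqref{eq:star} is equivalent to~\eqref{eq:exact}:}
We have
\[
\theta^\top R(y)\theta=\beta^2/y+y\ge2|\beta|,
\]
with equality at $y=|\beta|$. To deduce~\eqref{eq:star} from~\eqref{eq:exact}, take $s=\sgn\zeta$ and $y=|\beta|$, or let $y\to0$ if $\beta=0$.

Conversely, assume~\eqref{eq:star} and fix $y$ and $s$. On $[0,\bar u]\times\{Z\succeq0\mid\tr(PZ)=1\}$, consider
\[
F(v,Z)=\tr(HZ)+v\tr\big((sS-R(y))Z\big)+\rho v^2.
\]
This function is convex in $v$ and affine in $Z$, and both sets are compact and convex. By the minimax theorem, there is $Z_0$ with $\min_v\max_ZF(v,Z)=\min_vF(v,Z_0)$.

Now maximize $\tr((sS-R(y))Z)$ over all $Z\succeq0$ with $\tr(PZ)=1$ and $\tr(HZ)=\tr(HZ_0)$. The maximum is attained at an extreme point. The rank $p$ of an extreme point of the semidefinite cone cut by two linear equations satisfies $p(p+1)/2\le2$~\cite{pataki}. Hence there is a maximizer $\theta\theta^\top$. For all $v\ge0$,
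\[
F(v,Z_0)\le F(v,\theta\theta^\top)\le a+v(|\zeta|-2|\beta|)+\rho v^2.
\]
By~\eqref{eq:star}, some $v\in[0,\bar u]$ therefore satisfies $\max_ZF(v,Z)\le0$, which is~\eqref{eq:exact}.

Finally, for $\rho>0$, \eqref{eq:star} gives $a\le2v|\beta|-\rho v^2\le\beta^2/\rho$. Thus $\rho H\preceq bb^\top$.
\end{proof}

The rank argument is the one behind the S-lemma. It applies here because the one-sided parametrization by $y$ leaves only two quadratic forms to be held fixed. Condition~\eqref{eq:exact} involves the surrogate only at the constant input $sv$, and it contains no uncertainty region.

\subsection{Solution via a list of linear matrix inequalities}\label{sec:lmi}

For fixed $\rho$ and $v$, a Schur complement turns~\eqref{eq:exact} into an LMI in $P$ of order $2N$. It remains to discretize $y$ and to choose the values $v$ without knowing $P$.

Fix $\eps\in(0,1]$ and $\kappa\ge2$, and define
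\[
h=\sqrt{\eps/8},\qquad \chi=\cosh(h/2),\qquad y_j=\kappa^{-1}\sqrt\eps\,\exp(jh).
\]
Let $J$ be the first index with $y_J\ge2\kappa$. Then $J=O(\eps^{-1/2}\log(\kappa/\eps))$ and $y_J\le3\kappa$. A \emph{schedule} consists of a number $\rho>0$ and inputs $v_j^s\in[0,\bar u]$ for $j\in[0:J]$ and $s\in\{-1,1\}$. Its LMIs, with $H$ formed for rate $\alpha$ and margin $c_r$, are
\begin{subequations}\label{eq:lmi}
\begin{align}
H+sv_j^sS+\rho(v_j^s)^2P&\preceq\chi^{-1}v_j^sR(y_j),\qquad j\in[0:J],\ s\in\{-1,1\},\label{eq:lmia}\\
\rho H+y_0^2P&\preceq bb^\top\preceq y_J^2P.\label{eq:lmib}
\end{align}
\end{subequations}
Let $\mathcal L$ be the list of all schedules with the following two properties.
\begin{enumerate}
\item $\rho=\kappa(1+\eps)^{-l}\ge1/(2\kappa)$ for some integer $l\ge0$.
\item Either all $v_j^s$ vanish, or all of them have the form $\bar u(1+h^2)^{-l}$ with integers $l\ge0$. In the latter case, $v_J^s\ge\eps/(9\kappa^2)$ and $1/3\le v_{j+1}^s/v_j^s\le3$ for all $j<J$ and both $s$.
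\end{enumerate}
The list depends only on $\eps$, $\kappa$, and $\bar u$.

\begin{theorem}\label{thm:design}
Let $m=1$, $\eps\in(0,1]$, $\kappa\ge2$, $\alpha\ge1/\kappa$, and $\bar u\le\kappa$.
\begin{enumerate}
\item[(a)] If $P\succ0$ solves~\eqref{eq:lmi} for some schedule, then $(P,\rho)$ is a certificate with rate $\alpha$ and margin $c_r$. If moreover $P\in\mathcal P$ and~\eqref{eq:sur} holds, the feedback~\eqref{eq:mu} exponentially stabilizes~\eqref{eq:sys} on $\mathcal X_{\rm RoA}$ with rate $\alpha$.
\item[(b)] Let $(P_*,\rho_*)$ be any certificate with rate $(1+\eps)\alpha$ and margin $(1+\eps)^2c_r$ such that
\[
\kappa^{-1}\le\rho_*\le\kappa,\qquad b^\top P_*^{-1}b\le\kappa^2.
\]
Then $P=P_*/(1+\eps)^2$ solves~\eqref{eq:lmi} for some schedule in $\mathcal L$.
\item[(c)] The list has length $|\mathcal L|\le(\kappa/\eps)^{O(\eps^{-1/2}\log(2/\eps))}$.
\end{enumerate}
\end{theorem}
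\begin{proof}
We prove (a) in Part I, (b) in Parts II--IV, and (c) in Part V.

\textit{Part I: Sufficiency:}
We verify~\eqref{eq:star}. By~\eqref{eq:lmib}, $|\beta|\le y_J$. If $|\beta|\le y_0$, then~\eqref{eq:lmib} gives $a\le0$, and $v=0$ works. Otherwise, some $j$ satisfies $|\log(|\beta|/y_j)|\le h/2$, so $\beta^2/y_j+y_j\le2\chi|\beta|$. Then~\eqref{eq:lmia} with $s=\sgn\zeta$ gives~\eqref{eq:star}. Stability follows from Lemma~\ref{lem:stab}.

\textit{Part II: Rescaling:}
Let $H_*,S_*,\tau_*$ belong to the given certificate, and put $\vartheta=1/(1+\eps)$, so that $P=\vartheta^2P_*$. Let $\rho$ be the largest number $\kappa(1+\eps)^{-l}$ not exceeding $\rho_*$. Then $\vartheta\rho_*\le\rho\le\rho_*$, so $\rho\ge1/(2\kappa)$ and $\tau\le\vartheta^2\tau_*$. Consequently,
\begin{equation}\label{eq:scale}
H\preceq\vartheta^2(H_*-2\eps\alpha P_*).
\end{equation}
Theorem~\ref{thm:exact} gives $\rho_*H_*\preceq bb^\top$, and $2\eps\alpha\rho\ge y_0^2$. This proves the first inequality in~\eqref{eq:lmib}. The second follows from $b^\top P^{-1}b\le4\kappa^2\le y_J^2$.

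If $H_*\preceq2\eps\alpha P_*$, then $H\preceq0$, and the zero inputs satisfy~\eqref{eq:lmia}. From now on, assume $H_*\not\preceq2\eps\alpha P_*$. Put
\[
R_j=(\vartheta y_j)^{-1}bb^\top+\vartheta y_jP_*.
\]
Then $R(y_j)=\vartheta R_j$. In view of~\eqref{eq:scale}, it suffices to find inputs of the form required by $\mathcal L$ such that, with $v=v_j^s$,
\begin{equation}\label{eq:goal}
H_*+svS_*+\rho_*v^2P_*\preceq(1+\eps)\chi^{-1}vR_j.
\end{equation}

\textit{Part III: The inputs can be chosen to vary slowly:}
On the convex set $\mathcal D=\{(k,g)\mid k>0,\ kg\ge1\}$, define
\[
T^s(k,g)=\max\big\{t\ge1/\bar u\ \big|\ tH_*+sS_*+(\rho_*/t)P_*\preceq k\,bb^\top+gP_*\big\}.
\]
The feasible set is nonempty. Indeed, Theorem~\ref{thm:exact} with $y=1/k$ provides $v$, which is positive because $H_*\not\preceq0$, and $t=1/v$ is feasible. The feasible set is closed, and it is bounded because $H_*$ has a positive eigenvalue. Since the constraint is jointly convex in $(t,k,g)$, the function $T^s$ is positive and concave.

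Let $\omega=1+2h^2$ and $p_j=\omega\big((\vartheta y_j)^{-1},\vartheta y_j\big)\in\mathcal D$. For $|i-j|=1$, the point $2p_j-p_i$ has positive coordinates, since $\exp(h)<2$. Their product is
\[
\omega^2(5-4\cosh h)\ge(1+4h^2)(1-2.04h^2)\ge1,
\]
where we used $h^2\le1/8$. Thus $2p_j-p_i\in\mathcal D$, and concavity and positivity give $T^s(p_j)\ge T^s(p_i)/2$. Hence the numbers
\[
\hat v_j^s=1/T^s(p_j)\in(0,\bar u]
\]
change by a factor of at most $2$ between neighboring indices. With $\hat v=\hat v_j^s$, they satisfy
\begin{equation}\label{eq:hat}
H_*+s\hat vS_*+\rho_*\hat v^2P_*\preceq\omega\hat vR_j.
\end{equation}
Adding the inequalities that define $T^{1}(p_j)$ and $T^{-1}(p_j)$ cancels $S_*$ and gives $(T^{1}(p_j)+T^{-1}(p_j))H_*\preceq2\omega R_j$. Therefore, for either sign $s$,
\begin{equation}\label{eq:zero}
H_*\preceq2\omega\hat v_j^sR_j.
\end{equation}
Since $\vartheta y_J\ge\kappa$ and $bb^\top\preceq\kappa^2P_*$, we have $R_J\preceq2y_JP_*\preceq6\kappa P_*$. As $\omega\le5/4$, \eqref{eq:zero} yields $H_*\preceq15\kappa\hat v_J^sP_*$. The assumption $H_*\not\preceq2\eps\alpha P_*$ now implies $\hat v_J^s\ge\eps/(8\kappa^2)$.

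\textit{Part IV: Rounding:}
Round each $\hat v=\hat v_j^s$ down to the nearest number $v=v_j^s$ of the form $\bar u(1+h^2)^{-l}$. Then $\lambda=v/\hat v\in[(1+h^2)^{-1},1]$. Since $1+h^2\le9/8$, the resulting schedule belongs to $\mathcal L$. Add $\lambda$ times~\eqref{eq:hat} and $1-\lambda$ times~\eqref{eq:zero}. Using $\lambda\hat v^2\ge v^2$, we obtain
\[
H_*+svS_*+\rho_*v^2P_*\preceq\omega(2/\lambda-1)vR_j\preceq\omega^2vR_j.
\]
Finally, $\chi\omega^2\le\exp(h^2/8+4h^2)=\exp(33\eps/64)\le1+\eps$. This proves~\eqref{eq:goal}.

\textit{Part V: Counting:}
There are $O(\eps^{-1}\log(\kappa/\eps))$ choices for each of $\rho$, $v_J^1$, and $v_J^{-1}$. Given $v_{j+1}^s$, there are $O(1/\eps)$ choices for $v_j^s$. The bound on $J$ gives (c).
\end{proof}

Theorem~\ref{thm:design} places no bound on $A$, $B_1$, or $N$. Since (b) recovers a scaled copy of every admissible $P_*$, it applies to any measure of the size of $\E(P)$ that can be optimized by convex programming. Algorithm~\ref{alg} uses the volume. If $P_*\in\mathcal P$ satisfies the hypotheses of (b), the output obeys
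\begin{equation}\label{eq:ratio}
(\det P)^{1/(2N)}\ge(\det P_*)^{1/(2N)}/(1+\eps).
\end{equation}
The full list is long for small $\eps$. However, (a) holds for every schedule, so a partial search still returns a valid controller whenever it finds a feasible program.

\begin{algorithm}[t]
\caption{Single-input design corresponding to Theorem~\ref{thm:design}.}\label{alg}
\textbf{Input:} Data, lifting $\hat\Phi$, error bound $c_r$, rate $\alpha$, parameters $\eps$ and $\kappa$
\begin{algorithmic}
\State Compute $A$, $B_0$, $B_1$ by generator EDMD
\For{each schedule in $\mathcal L$}
\State Maximize $\log\det P$ over $P\in\mathcal P$ subject to~\eqref{eq:lmi}
\EndFor
\If{some program is feasible}
\State Return the best $(P,\rho)$ and the feedback~\eqref{eq:mu}
\EndIf
\end{algorithmic}
\end{algorithm}

Combined with Proposition~\ref{prop:data}, the theorem guarantees that the design is feasible. The benchmark below involves neither estimation errors nor multipliers.

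\begin{corollary}\label{cor:oracle}
Let $m=1$, let Assumption~\ref{ass:inv} hold, and let the exact lifted model have input vector $b^\circ\ne0$. Suppose $P_*\in\mathcal P$ defines a CLF for the exact lifted model on $\E(P_*)$, with rate $\alpha_*$ and inputs in $\U$. Let $\kappa_0\ge2$ be an upper bound on $\|P_*\|$, $\|P_*^{-1}\|$, $1/\alpha_*$, $\bar u$, and $\|b^\circ\|$. For $\eps\in(0,1]$, run Algorithm~\ref{alg} with
\[
\alpha=\frac{\alpha_*}{(1+\eps)^2},\qquad c_r=\frac{\eps}{32\kappa_0^3},\qquad\kappa=\frac{8\kappa_0^3}{\eps},
\]
and with $d$ as in~\eqref{eq:d0}. Then, with probability at least $1-\delta$, it returns a feedback that exponentially stabilizes~\eqref{eq:sys} on $\mathcal X_{\rm RoA}$ with rate $\alpha$, and~\eqref{eq:ratio} holds.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:exact} with $\rho=0$ to the exact model. For each $z\in\E(P_*)$, it gives an input with $|u|\le\bar u\sqrt V$ and $\dot V\le-2\alpha_*V$. Put $\rho_*=1/\kappa$ and $\tau_*=2(1+\eps)^4c_r^2/\rho_*\le\eps/(4\kappa_0^2)$. Then
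\[
\Omega:=\tau_*\|w\|^2+\rho_*(\|z\|^2+u^2)\le(\tau_*\kappa_0+2\rho_*\kappa_0^2)V\le\eps\alpha_*V/2.
\]
On the event of Proposition~\ref{prop:data}, replacing the exact model by the estimate increases $\dot V$ by at most $\Omega$, by~\eqref{eq:young}. The left side of~\eqref{eq:cert} for the estimate is thus at most
\[
-2\alpha_*V+2\Omega\le-2\alpha_*V/(1+\eps).
\]
So $(P_*,\rho_*)$ is a certificate for the estimate with rate $(1+\eps)\alpha$ and margin $(1+\eps)^2c_r$. Moreover, $\|b-b^\circ\|\le c_r$ gives $b^\top P_*^{-1}b\le\kappa_0(\kappa_0+1)^2\le\kappa^2$, and $\alpha\ge1/\kappa$. Theorem~\ref{thm:design} applies.
\end{proof}

\section{Scheduled feedback for multi-input systems}\label{sec:multi}

For general $m$, we call a certificate \emph{scheduled} if the input in~\eqref{eq:cert} can be chosen as a function of the $m+1$ scalars
\[
y=B_0^\top P^{-1}z,\qquad V=z^\top P^{-1}z.
\]
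The implemented feedback is still~\eqref{eq:mu}. Consider triples $(u,K,\gamma)$ with $u\in\U$, symmetric $K\in\R^{m\times m}$, and $\gamma\in\R$. A finite set $\mathcal S$ of triples is a \emph{$\rho$-cover} if, for all $y\in\R^m$ and $V\in(0,1]$, some $(u,K,\gamma)\in\conv\mathcal S$ satisfies
\begin{equation}\label{eq:cover}
y^\top Ky+\gamma V+2u^\top y+\rho\|u\|^2\le0.
\end{equation}
This property does not involve the surrogate. To each triple we attach the constant-input LMI
\begin{equation}\label{eq:mlmi}
H+\sum_iu_iS_i\preceq B_0KB_0^\top+\gamma P,
\end{equation}
with $H$ formed for rate $\alpha$ and margin $c_r$.

\begin{theorem}\label{thm:multi}
Fix $\rho>0$.
\begin{enumerate}
\item[(a)] If $P\succ0$ satisfies~\eqref{eq:mlmi} for all triples of a $\rho$-cover, then $(P,\rho)$ is a scheduled certificate with rate $\alpha$ and margin $c_r$. If moreover $P\in\mathcal P$ and~\eqref{eq:sur} holds, the feedback~\eqref{eq:mu} exponentially stabilizes~\eqref{eq:sys} on $\mathcal X_{\rm RoA}$.
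\item[(b)] Let $N>m$, $\kappa\ge2$, and $\eta\in(0,1]$. There is a set $\mathcal G$ of $(m\kappa/\eta)^{O(m^2)}$ triples, depending only on $m,\bar u,\kappa,\eta$, with the following property. Let $(P,\rho)$ be a scheduled certificate with rate $\alpha+\eta$ and margin $c_r$, and put
\[
Q(u)=P^{-1/2}\Big(H+2\eta P+\sum_iu_iS_i\Big)P^{-1/2}.
\]
If $\|Q(u)\|\le\kappa$ on $\U$ and $\kappa^{-1}I\preceq B_0^\top P^{-1}B_0\preceq\kappa I$, then the triples in $\mathcal G$ that satisfy~\eqref{eq:mlmi} form a $\rho$-cover.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), note that~\eqref{eq:mlmi} is affine in the triple and hence holds on $\conv\mathcal S$. Evaluating it at $w\ne0$ and adding~\eqref{eq:cover} gives~\eqref{eq:certw}. Stability follows from Lemma~\ref{lem:stab}. We prove (b) in three parts.

\textit{Part I: Attainable pairs $(y,V)$:}
Put $\xi=P^{1/2}w$. Choose orthonormal coordinates in which $P^{-1/2}B_0=\left[\begin{smallmatrix}C\\0\end{smallmatrix}\right]$ with $C\in\R^{m\times m}$. Then $\|C\|^2\le\kappa$ and $\|C^{-1}\|^2\le\kappa$. Writing $\xi=(\xi_1,\xi_2)$, we have $y=C^\top\xi_1$ and $V=\|\xi\|^2$.

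Fix $(y,V)$, and suppose first that $\xi_1=C^{-\top}y$ satisfies $\|\xi_1\|^2\le V$. Let $u$ be the scheduled input and $Q=Q(u)$. Then
\begin{equation}\label{eq:slice}
\xi^\top Q\xi+2u^\top y+\rho\|u\|^2\le0\qquad\text{whenever }\|\xi_2\|^2=V-\|\xi_1\|^2.
\end{equation}
Lagrangian duality is exact for a quadratic function on a sphere~\cite{stern}. The maximum of $\xi^\top Q\xi$ in~\eqref{eq:slice} therefore equals the infimum, over $\gamma>\gamma_0=\lambda_{\max}(Q_{22})$, of
\[
\xi_1^\top M\xi_1+\gamma V,\qquad M=Q_{11}-\gamma I+Q_{12}(\gamma I-Q_{22})^{-1}Q_{21}.
\]
For a sphere of radius zero, this follows by letting $\gamma\to\infty$.

Restricting $\gamma$ to $[\gamma_0+\eta,\ \gamma_0+\eta+\kappa^2/\eta]$ increases the infimum by at most $\eta V$. Indeed, raising $\gamma$ to the left endpoint adds at most $\eta(V-\|\xi_1\|^2)$, and lowering it to the right endpoint adds at most $\eta\|\xi_1\|^2$. For a minimizer in this interval, a Schur complement and~\eqref{eq:slice} give
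\begin{equation}\label{eq:mult}
Q\preceq\diag(M,0)+\gamma I,\qquad
\xi_1^\top M\xi_1+\gamma V+2u^\top y+\rho\|u\|^2\le\eta V.
\end{equation}
Moreover, $|\gamma|\le2\kappa^2/\eta$ and $\|M\|\le4\kappa^2/\eta$.

\textit{Part II: The remaining pairs:}
If $\|\xi_1\|^2>V$, write $\xi_1=t\xi_1'$ and $y=ty'$ with $t>1$ and $\|\xi_1'\|^2=V$. Take $(u,M,\gamma)$ from Part I for $(y',V)$. By~\eqref{eq:slice}, $2u^\top y'\le\kappa V$. Replace $(M,\gamma)$ by $(M-\ell I,\gamma+\ell)$, where $\ell=\|M\|+\kappa$. This preserves the matrix inequality in~\eqref{eq:mult}, as well as the value of the scalar expression at $(y',V)$. Passing from $y'$ to $y$ changes that value by at most
\[
-(t^2-1)\kappa V+(t-1)\kappa V\le0.
\]
Hence~\eqref{eq:mult} holds for $(y,V)$ as well.

\textit{Part III: Discretization:}
In both cases put $K=C^{-1}MC^{-\top}$. The triple $(u,K,\gamma-\eta)$ satisfies~\eqref{eq:cover}. It also satisfies~\eqref{eq:mlmi} with slack $\eta P$. The entries of $K$ and $\gamma-\eta$ have modulus at most $10\kappa^3/\eta$. Let $\mathcal G$ be a uniform grid of this box in the variables $(u/\bar u,K,\gamma)$, with spacing between $\eta/(6m\kappa)$ and $\eta/(3m\kappa)$.

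The bound on $Q(u)$ implies $\bar u\|P^{-1/2}S_iP^{-1/2}\|\le\kappa$. Together with $\|C\|^2\le\kappa$, this shows that moving within a grid cell changes the difference of the two sides of~\eqref{eq:mlmi} by a matrix between $-\eta P$ and $\eta P$. All vertices of the cell containing $(u,K,\gamma-\eta)$ therefore satisfy~\eqref{eq:mlmi}, and the triple lies in their convex hull.
\end{proof}

For given $\rho$, one can thus optimize over all scheduled certificates in (b) by solving one program for each cover contained in $\mathcal G$. The number of programs is bounded independently of $N$, but the bound is far larger than in Theorem~\ref{thm:design}.

Next, we compare with~\cite[Thm.~7]{source}, which contains~\cite[Thm.~6]{source}. Let $\tilde B=[B_1\ \cdots\ B_m]$, and let the symmetric matrix $\Pi$ describe $\mathbf\Delta_\Phi$. The proof in~\cite{source} rests on the following two conditions, in which $\nu,\tau,c_r>0$ and $\Lambda_0\succ0$.\footnote{In the arXiv version of~\cite[Thm.~7]{source}, block $(4,3)$ of the displayed LMI differs in sign from the factorization used in the proof. The two agree for $L_w=0$. We refer to the conditions used in the proof.} First, $\Pi\succeq\nu\diag(-P^{-1},1)$. Second, for all $(z,p,r)\ne0$ with $p=(p_1,\dots,p_m)\in\R^{mN}$, and for an input $u$ that is a fixed linear function of $(z,p)$,
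\begin{equation}\label{eq:src}
2w^\top(Az+B_0u+\tilde Bp+r)
+\sum_{i,j}(\Lambda_0^{-1})_{ij}\begin{bmatrix}p_i\\u_i\end{bmatrix}^{\!\top}\!\Pi\begin{bmatrix}p_j\\u_j\end{bmatrix}
+\frac{2c_r^2(\|z\|^2+\|u\|^2)-\|r\|^2}{\tau}<0.
\end{equation}

\begin{proposition}\label{prop:compare}
Suppose these two conditions hold for some $\mathbf\Delta_\Phi$. Put $\rho=2c_r^2/\tau$, $\Lambda=\Lambda_0/\nu$, and $K_\Lambda=(\Lambda^{-1}+\rho I)^{-1}$. Then, for some rate $\alpha>0$,
\begin{equation}\label{eq:ric}
H+\tilde B(\Lambda\otimes P)\tilde B^\top\preceq B_0K_\Lambda B_0^\top.
\end{equation}
If $\bar u$ is so large that $K_\Lambda y\in\U$ on $\E(P)$, then $(P,\rho)$ is a scheduled certificate with margin $c_r$.
\end{proposition}
\begin{proof}
By the first condition, the double sum in~\eqref{eq:src} is at least $u^\top\Lambda^{-1}u-p^\top(\Lambda\otimes P)^{-1}p$. Insert $r=\tau w$ and $p=(\Lambda\otimes P)\tilde B^\top w$, and use
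\[
2u^\top y+u^\top K_\Lambda^{-1}u\ge-y^\top K_\Lambda y.
\]
This gives~\eqref{eq:ric} with strict inequality for $\alpha=0$, and hence~\eqref{eq:ric} for small $\alpha>0$. For $V\le1$, Young's inequality yields
\[
\sum_iu_iw^\top S_iw=2w^\top\tilde B(u\otimes z)\le w^\top\tilde B(\Lambda\otimes P)\tilde B^\top w+u^\top\Lambda^{-1}u.
\]
So the left side of~\eqref{eq:certw} is at most $y^\top K_\Lambda y+2u^\top y+u^\top K_\Lambda^{-1}u$, which vanishes for $u=-K_\Lambda y$.
\end{proof}

The condition on $\bar u$ appears because the LMIs of~\cite{source} do not constrain the input. If it holds and $B_0$ has rank $m<N$, then Theorem~\ref{thm:multi} recovers every ellipsoid of~\cite{source}, for large $\kappa$ and small $\eta$, without a choice of $\mathbf\Delta_\Phi$.

\begin{remark}
If $m$ is part of the input, even checking Definition~\ref{def:cert} is NP-hard. Take $N=m$, $P=B_0=I$, $\rho=\alpha=1$, $c=0$, and $A=-\frac{11}8I$, so that $H=I/4$. Let the $B_i$ be the slices of a symmetric third-order tensor $T$, and let $\bar u\ge1+\|T\|_{\rm F}$. Minimizing over $u$ turns~\eqref{eq:certw} into
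\[
\|w+T(w,w,\cdot)\|\ge\|w\|/2\qquad\text{for }\|w\|\le1.
\]
This holds if the spectral norm satisfies $\|T\|\le1/2$. By Banach's theorem, there is a unit vector $\theta$ with $T(\theta,\theta,\cdot)=\|T\|\theta$. If $\|T\|>1/2$, the inequality fails at $w=-\min\{1,1/\|T\|\}\theta$. Deciding the spectral norm of a symmetric tensor is NP-hard~\cite[Sec.~10]{hillar}.
\end{remark}

\section{On the geometry of the set of certificates}\label{sec:geometry}

One may ask whether a single LMI could replace the list in Theorem~\ref{thm:design}. For conditions that are convex in $P$, the answer is negative. Call $P$ \emph{certified} if it belongs to a certificate with some positive rate and some margin.

\begin{proposition}\label{prop:lower}
For every $k\ge1$, there are a single-input bilinear system with $N=3k+1$, a number $\kappa=2^{O(k)}$, and $2^k$ matrices $P_*$ with the following properties. For every $\eps\in(0,1]$, each $P_*$ satisfies the hypotheses of Theorem~\ref{thm:design}(b) with $\alpha=1/8$ and $c_r=0$. No convex set of certified matrices contains $P_*/(1+\eps)^2$ for two of them.
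\end{proposition}
\begin{proof}
Let $M=260$, and put $\lambda_j=M^{4j}$, $\gamma_j=26M^{3k+j}$, and $\nu_j=M^{3(j-k)}$ for $j\in[1:k]$. Consider
\[
\dot z_0=-z_0+\sum_j\gamma_jp_j+u,\qquad
\dot p_j=-\lambda_jp_j,\qquad
\dot q_j=-\lambda_jq_j+\nu_jr_ju,\qquad
\dot r_j=-\lambda_jr_j,
\]
with $\bar u=2\sum_j\gamma_j$. Let $P$ be diagonal, with entries $1,\pi_j^2,1,\varrho_j^2$ for $z_0,p_j,q_j,r_j$. Rescale $p_j$ and $r_j$ so that $V$ becomes the squared Euclidean norm. Then
\[
\tfrac12\dot V=-z_0^2+z_0\sum_j\hat\gamma_jp_j-D+u\Big(z_0+\sum_j\hat\nu_jq_jr_j\Big),
\]
where $\hat\gamma_j=\gamma_j\pi_j$, $\hat\nu_j=\nu_j\varrho_j$, and $D=\sum_j\lambda_j(p_j^2+q_j^2+r_j^2)$. The matrices $P_*$ are the $2^k$ choices with $(\pi_j,\varrho_j)\in\{(1,\frac1{130}),(\frac1{130},1)\}$ for all $j$.

\textit{Part I: Each $P_*$ is certified:}
We have $\hat\gamma_j\hat\nu_j=\lambda_j/5$ and $2\le\hat\gamma_{j+1}/\hat\gamma_j\le M^2/2$. Thus $\lambda_j/\hat\gamma_j$ increases with $j$, while $\hat\gamma_j^2/\lambda_j$ decreases by a factor of at least $4$ in each step. Let $V\le1$ and $y=|z_0|$. If $z_0\sum_j\hat\gamma_jp_j\le D/2$, then $u=0$ gives $\dot V\le-V$.

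Suppose instead that $z_0\sum_j\hat\gamma_jp_j>D/2$. The indices with $\lambda_j/\hat\gamma_j\le y$ have $\hat\nu_j\le y/5$, so they contribute at most $y/10$ to $\sum_j\hat\nu_j|q_jr_j|$. If there are other indices, let $i$ be the first of them. Then
\[
\sum_j\lambda_j|q_jr_j|\le\sum_j\Big(y\hat\gamma_j|p_j|-\tfrac12\lambda_jp_j^2\Big)
\le\sum_{j<i}y\hat\gamma_j+\sum_{j\ge i}\frac{y^2\hat\gamma_j^2}{2\lambda_j}\le2y\hat\gamma_i.
\]
Since $\hat\nu_j\le\lambda_j/(5\hat\gamma_i)$ for $j\ge i$, these indices contribute at most $2y/5$. Altogether, $\sum_j\hat\nu_j|q_jr_j|\le y/2$. The input $u=-\bar u\sqrt V\sgn z_0$ therefore gives $\dot V\le-2V$.

In both cases $|u|\le\bar u\sqrt V$, and $P_*\preceq I$. Put $\kappa=2(\bar u^2+1)$ and $\rho_*=1/\kappa$. In the original coordinates, $\rho_*(\|z\|^2+u^2)\le V/2$. Hence $(P_*,\rho_*)$ is a certificate with rate $1/4$ and margin $0$, and $b^\top P_*^{-1}b=1$.

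\textit{Part II: Midpoints are not certified:}
Let $P$ be the midpoint of two distinct matrices $P_*$. For some $j$, we have $\pi_j^2,\varrho_j^2\ge1/2$, so $\hat\gamma_j\hat\nu_j\ge13\lambda_j$. Also $\hat\nu_j\le1$. Take the state with $p_j=q_j=-r_j=1/4$, $z_0=\hat\nu_j/16$, and all other coordinates zero. There, $V<1/4$ and the coefficient of $u$ vanishes, while
\[
\tfrac12\dot V\ge-\frac1{256}+\frac{13\lambda_j}{64}-\frac{3\lambda_j}{16}>0.
\]
This state lies in $\E(P/(1+\eps)^2)$, so $P/(1+\eps)^2$ is not certified.
\end{proof}

Consequently, any list of sufficient conditions that are convex in $P$ and have the property in Theorem~\ref{thm:design}(b) must have $\kappa^{\Omega(1)}$ members. For fixed $\eps$, the length of $\mathcal L$ is thus optimal up to the exponent. This is a bound on the number of convex pieces, not a computational hardness result.

\section{Example}\label{sec:example}

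We show analytically that the gain over~\cite{source} is unbounded. For $k>1$, consider
\[
\dot x_1=x_1+(1-kx_2)u,\qquad\dot x_2=-x_2+kx_1u,
\]
with $\X$ the unit disc and $\bar u=2$. The lifting $\hat\Phi(x)=x$ satisfies Assumption~\ref{ass:inv}, and we use the exact lifted model.

For $P=I$ we have $S=0$. With $\rho=\alpha=1/4$ and $c=1/6$, we obtain $H\preceq\diag(3,-1)$. For $u=-2z_1$, the left side of~\eqref{eq:certw} is at most $-z_2^2$. So the whole disc is certified for every $k$, and~\eqref{eq:mu} becomes $\mu(x)=\sat(-4x_1)$. Let $I\in\mathcal P$ and $c_r\le1/24$. By Theorem~\ref{thm:design}, Algorithm~\ref{alg} with $\kappa=8$ and $\alpha=1/8$ returns an ellipse of area at least $\pi/(1+\eps)^2$.

Now let $P$ satisfy the conditions of~\cite{source}, for any $\mathbf\Delta_\Phi$ and any $c_r>0$. The point $z^*=(0,1/k)$ satisfies $b=-B_1z^*$. If $z^*\in\E(P)$, then $bb^\top\preceq B_1PB_1^\top$. Since $K_\Lambda\le\Lambda$, inequality~\eqref{eq:ric} would give $H\preceq0$, which is impossible because $A$ is unstable. Hence $z^*\notin\E(P)$. Every ellipse in $\X$ certified by~\cite{source} therefore has area less than $\pi/k$.

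The loss arises from freezing the state at a point where the input has no effect. The SOS condition of~\cite[Thm.~2]{sos} also freezes the state, and at $z^*$ it requires a stable drift matrix. It is therefore infeasible at every degree for the Euler discretization of this system.

\section{Conclusion}\label{sec:conclusion}

For single-input bilinear Koopman surrogates, we replaced the sufficient LMIs of~\cite{source} by an exact characterization of quadratic certificates with a constant error multiplier. A list of semidefinite programs approximates all certificates of bounded conditioning within any prescribed factor. For fixed accuracy, its length is polynomial in the conditioning parameter and independent of the lifted dimension, and no description that is convex in $P$ can avoid polynomial growth. With an invariant dictionary, this yields an end-to-end guarantee of feasibility and near-optimality from noisy derivative data.

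Three restrictions remain. For several inputs, completeness is proved only for scheduled certificates. Our sample bound uses invariance, although the design accepts any bound of the form~\eqref{eq:sur}. Finally, as in~\cite{source}, the certificates hold on a whole lifted ellipsoid, so a design with $\rho>0$ requires $(A,B_0)$ to be stabilizable. Exploiting the relations among the observables while retaining an approximation guarantee is a natural next step.

\end{document}
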